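# ERROR GROWTH IN THE ORTHOGONAL UPDATE OF COLUMN BLOCK ANGULAR BASES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *The basis update of Stern and Vavasis stores only the triangular factor of an orthogonal factorization. We follow an error in this factor through later pivots, performed in exact arithmetic. To first order, and in the worst case over pivot sequences, the error grows either at most quadratically or by a factor of at least $\sqrt\varphi$ per pivot, where $\varphi$ is the golden ratio. This gap is sharp, and an explicit condition on the matroid of the constraint matrix decides the alternative. For generic matrices, exponential first order growth occurs along the edges of every nondegenerate feasible polytope of dimension at least three, other than a simplex. With Gaussian columns and random leaving positions, the expected first order loss is between 0.13 and 1.71 bits per pivot, for every basis order $m\ge2$. Without linearization, we prove exponential loss along a simplex run whose bases have condition number at most 16. One additional block operation removes the amplification.*

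**RESUMO:** *CRESCIMENTO DO ERRO NA ATUALIZAÇÃO ORTOGONAL DE BASES. Classificam-se as matrizes para as quais a atualização de Stern e Vavasis pode, em primeira ordem, amplificar erros exponencialmente.*

**KEY WORDS:** Simplex method, factorization updates, error propagation.

## 1. BASIS UPDATES

Let $A$ be an $m\times n$ matrix of rank $m$. An active set method for

$$\min\{fx:\ Ax=d,\ x\ge0\}$$

visits a sequence of bases $B$, each obtained from the previous one by a *pivot*, the exchange of one column. Systems with $B$ can be solved from an upper triangular $U$ satisfying $U^tU=B^tB$, because $B^{-1}=U^{-1}U^{-t}B^t$. The idea of discarding the orthogonal factor in the simplex method goes back to Saunders [9].

Stern and Vavasis [10] apply it to matrices in column block angular form (CBAF). There $U$ consists of diagonal blocks $V^k$, angular blocks $W^k$, and a south-east block $S$. When a column $a$ enters, each of the five cases of their procedure $bup()$ carries out the following steps, block by block:

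1. Compute $u=U^{-t}B^ta$.
2. Delete the leaving column from $U$, and insert $u$.
3. Restore triangular form by orthogonal row operations.

Unless $a$ is an angular column, this takes $O(dbmax^2)$ operations, where $dbmax$ is the largest block dimension. The stability of orthogonal factorizations is among the reasons given in [10] for preferring this update over long runs.

We ask how fast $bup()$ amplifies an error already present in $U$, and hence how soon the basis must be reinverted. The answer has four parts:

- Over arbitrary pivot sequences, first order growth is exponential, except for a short list of matrices that we determine completely (Section 4).
- For generic matrices, we give the corresponding classification for walks on a fixed, bounded, nondegenerate feasible region (Section 5).
- In a Gaussian model with random leaving positions, the expected first order loss of bits per pivot is bounded above and below by positive constants that do not depend on $m\ge2$ (Section 6).
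- On an explicit, well conditioned linear program, an error $\varepsilon$ reaches constant size in $O(\log(1/\varepsilon))$ simplex pivots, with no linearization (Section 7).

Section 8 gives a repair that keeps the complexity bounds of [10], up to constant factors.

## 2. THE ERROR RECURRENCE

As in the analysis of recursive least squares by Ljung and Ljung [5], we perturb the stored factor once and perform all later operations exactly. Let $U$ be nonsingular, and define the error $E$ by

$$U^tU=G+E,\qquad G=B^tB.$$

With $\Delta=B^{-t}EB^{-1}$, the computed solution of $Bx=d$ satisfies $B\hat x=(I+\Delta)^{-1}d$. Thus $\Delta$ measures the relative residuals produced by $U$.

Step 3 preserves inner products between columns. Hence the entries of $E$ that belong to staying columns do not change. Since $U^tu=B^ta$, the inner products of $u$ with the staying columns have no error.

It remains to examine $u^tu$. Put $x=B^{-1}a$. Then $u^tu=x^tG(G+E)^{-1}Gx$ and $a^ta=x^tGx$, while

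$$G(G+E)^{-1}G=G-E+E(G+E)^{-1}E.$$

This proves:

**Lemma 2.1.** *A pivot deletes the leaving row and column of $E$. It inserts a row and column that vanish except for the diagonal entry*

$$u^tu-a^ta=-x^tEx+x^tE(G+E)^{-1}Ex. \tag{1}$$

In Sections 3 to 6 we study the derivative of this map at $E=0$, in which the new diagonal entry is

$$e=-x^tEx. \tag{2}$$

We shall use these immediate properties of (2):

- It is unaffected by nonsingular row operations on $A$. Scaling a column of $A$ only scales the corresponding row and column of $E$.
- A diagonal error stays diagonal, and the new entry is then $-\sum_i x_i^2E_{ii}$.
- Columns that stay basic and carry no error can be factored out, by passing to the quotient of $\mathbb R^m$ by their span.

The block structure plays no part in (1). Small diagonal errors are compatible with that structure, since they do not change the pattern of $G$. Moreover, if a diagonal block of $B$ is square, then for pivots inside that block $x$ is supported on the block. So every example below can occur in a single block of a CBAF problem, using only case II of $bup()$, the case that [10] finds most frequent.

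## 3. THE NULL SPACE FORM

Pad $E$ with zeros to order $n$. For a nonbasic index $j$, let $\xi^j$ be the null vector of $A$ that equals $1$ at $j$ and $0$ at the other nonbasic indices. Define

$$e_i=E_{ii}\ \ (i\text{ basic}),\qquad e_j=-(\xi^j)^tE\xi^j,\qquad c_{jk}=(\xi^j)^tE\xi^k\ \ (j\ne k\text{ nonbasic}).$$

By (2), $e_j$ is the error that column $j$ would receive if it entered now.

Let $j$ enter and $r$ leave. Call the pivot *regular* if row $r$ of $E$ has no nonzero off-diagonal entry. Let $E^+$ be $E$ with $e_j$ placed in position $(j,j)$, so that

$$(\xi^j)^tE^+\xi^j=0. \tag{3}$$

In a regular pivot, the new error is $E^+$ with its $(r,r)$ entry erased. The new null vector for $r$ is $\xi^j/\xi^j_r$. For each $k$ that stays nonbasic, the new null vector is $\xi^k-(\xi^k_r/\xi^j_r)\xi^j$, which vanishes at $r$. Substituting these vectors in the definitions and using (3), we obtain:

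**Lemma 3.1.** *In a regular pivot, for each $k$ that stays nonbasic,*

$$c'_{rk}=c_{jk}/\xi^j_r,\qquad e'_k=e_k+2(\xi^k_r/\xi^j_r)\,c_{jk}.$$

*All other $e_i$, including $e_j$ and $e_r$, are unchanged.*

Let $E_T$ be the error after $T$ pivots, with $\|E_0\|_F=1$. Off-diagonal entries can only be erased, never created or altered. So at most $m$ pivots are irregular, and each of them perturbs the conclusions of Lemma 3.1 by $O(1)$. Here and in Sections 4 and 5, constants may depend on $A$. Since $A$ has finitely many bases,

$$\|E_T\|_F=O\Big(1+\sum_{s<T}\max_{j\ne k}|c_{jk}(E_s)|\Big). \tag{4}$$

## 4. ARBITRARY PIVOT SEQUENCES

A design goal of [10] is to accept every pivot sequence. Accordingly, let $\gamma_A(T)$ be the largest value of $\|E\|_F$ that (2) can produce in at most $T$ pivots, from any basis and any symmetric $E_0$ with $\|E_0\|_F=1$.

We use the elementary matroid theory in [6]. Split the columns of $A$ into the connected components of their matroid. For a component of nullity $\nu$, let the $\nu$ columns of $K$ span its null space. Call the component *tame* if

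- $\nu\le2$, or
- the rows of $K$ span exactly $\nu+1$ distinct lines.

This depends only on the matroid, because the rows of $K$ represent its dual. In the first case the feasible regions have dimension at most two. In the second they are continuous knapsack regions, that is, boxes, possibly unbounded, cut by one hyperplane.

**Tame components.** In any pivot, $x$ is supported on the component of the entering column. Components can therefore be treated separately, and we assume there is just one.

If $\nu\le1$, there is no $c_{jk}$, and the error is bounded by (4).

If $\nu=2$, there is a single number $c=c_{jk}$. Since $|\det B'|=|\xi^j_r\det B|$, regular pivots preserve $|c\det B|$. Hence $c=O(1)$, and the error is $O(T)$.

In the remaining tame case, the $\nu+1$ lines form a circuit, by connectivity. Scale the columns of $A$ so that rows of $K$ on one line are equal, and the $\nu+1$ distinct rows sum to zero. The indices then fall into $\nu+1$ classes. The null vectors are those that are constant on classes, with class values summing to zero.

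At each basis, one class $P$ is wholly basic, and every other class $Q$ has one nonbasic index $j$. The vector $\xi^j$ is the difference of indicator vectors $\mathbf 1_Q-\mathbf 1_P$. Put $\sigma_P=\mathbf 1_P^tE\mathbf 1_P$. As the off-diagonal entries of $E$ are bounded,

$$c_{jk}=\sigma_P+O(1).$$

Let $j\in Q$ enter. If the leaving index is in $Q$, then $P$ and $\sigma_P$ do not change. Otherwise it is in $P$, the class $Q$ becomes wholly basic, and (3) gives $\sigma'_Q=-\sigma_P+O(1)$. Thus $c_{jk}=O(T)$, and by (4) the error is $O(T^2)$.

**Other components.** Suppose a component is not tame. We first find a minor consisting of five nonzero vectors in $\mathbb R^2$, no three of them parallel.

Let $N$ be the simplification of the dual of the component. It is simple and connected, with rank $\nu\ge3$ and at least $\nu+2$ elements.

It has a circuit $C$ with at least four elements. Otherwise, by connectivity, every two points would be collinear with a third. Take independent points $p_1,p_2,p_3$, and third points $q_2$ and $q_3$ on the lines $p_1p_2$ and $p_1p_3$. Then $\{p_2,q_2,p_3,q_3\}$ is a circuit, a contradiction.

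Since $|C|\le\nu+1$, some circuit $C'$ meets both $C$ and its complement. Choose it with $C'\setminus C$ minimal. The set $C\cup C'$ has nullity at least two, so $C'\setminus C$ is dependent in $N/C$.

Suppose a proper subset of $C'\setminus C$ were a circuit of $N/C$. It would equal $C''\setminus C$ for some circuit $C''$ of $N$. As this subset is independent in $N$, the circuit $C''$ would meet $C$, contrary to minimality. Hence $C'\setminus C$ is a circuit of $N/C$, and $N_1=N|(C\cup C')$ is simple and connected, with nullity two.

The dual of $N_1$ is a connected minor of rank two of the matroid of $A$. It has no loops and at least three parallel classes. The complements of these classes are the circuits of $N_1$. If we could not choose five elements with at most two in each class, the class sizes would be $(1,1,s)$ or $(1,1,1,1)$. The first pattern gives $N_1$ a circuit of size two. The second gives it only circuits of size three. Both are impossible.

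Every minor is obtained by contracting an independent set and deleting a coindependent set [6]. So our five vectors are the images of five columns of $A$ modulo $m-2$ independent columns. We keep the latter basic with zero error, and pivot among the five with diagonal errors. There are two cases.

*Case I. At least four directions occur.* Choose four vectors of distinct directions. On the projective line they form two pairs that separate each other. Let $a_1,a_2$ be a pair neither of which is parallel to the fifth vector, $a_3$. After a change of coordinates and scaling,

$$a_1=(1,0),\qquad a_2=(0,1),\qquad a_i=(y_i,1),\quad y_i\ne0\quad(i=3,4,5).$$

Separation means $y_4/y_5<0$, and we label the vectors so that $y_4/y_5\le-1$.

With $a_1$ basic, replacing $(y,1)$ by $(y',1)$ changes the error $e$ in that position into $-e-(y'-y)^2e_1$. The three pivots $a_2\to a_3\to a_4\to a_2$ therefore give

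$$e_2\leftarrow-e_2-2y_3y_4\,e_1.$$

By symmetry, the pivots $a_1\to a_3\to a_5\to a_1$ give

$$e_1\leftarrow-e_1-2e_2/(y_3y_5).$$

The product of these maps has determinant $1$ and trace $4y_4/y_5-2\le-6$. It has a real eigenvalue of modulus at least $3+2\sqrt2$. This exceeds $\varphi^3$, where $\varphi=(1+\sqrt5)/2$. Repeating the six pivots gives growth faster than $\varphi^{T/2}$.

*Case II. Three directions occur, with multiplicities $1,2,2$.* Scale the vectors so that parallel ones are equal, and the three distinct ones sum to zero. Attach to the two basic directions their errors $e$ and $e'$, and to the third direction the number $-e-e'$. There are two kinds of pivot:

- Bringing in the third direction leaves this triple unchanged.
- Replacing a column by its twin negates its error, and leaves the other basic error unchanged.

The absolute values in the triple have the form $(p,q,p+q)$, with $p\le q$. At most one pivot makes the directions carrying $q$ and $p+q$ basic. Their errors have opposite signs, and at least one of the two columns has a twin. Exchanging that column for its twin produces

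$$(q,\ p+q,\ p+2q). \tag{5}$$

So every two pivots advance the Fibonacci recurrence by one step.

No sequence on these five vectors grows faster. A twin exchange at either of the other two bases produces $(p,p+q,2p+q)$, or three values at most $q$. Both outcomes are dominated, entry by entry, by (5), and (5) is monotone in $p$ and $q$. A run of consecutive twin exchanges affects the absolute values as at most one exchange does. Finally, $T$ pivots contain at most $\lceil T/2\rceil$ such runs, and for $m=2$ every error is diagonal after one pivot.

We collect these results in the following theorem.

**Theorem 4.1.** *Let $A$ be any real matrix of full row rank.*

1. *If every component of $A$ is tame, the first order amplification satisfies $\gamma_A(T)=O(T^2)$.*
2. *Otherwise $\gamma_A(T)=\Omega(\varphi^{T/2})$, even for diagonal initial errors.*
3. *The base $\sqrt\varphi$ cannot be increased, since $\gamma_A(T)=\Theta(\varphi^{T/2})$ for*
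$$A=\begin{bmatrix}1&0&0&1&1\\0&1&1&1&1\end{bmatrix}.$$

This can be compared with the earlier analyses known to us:

- When the orthogonal factor is kept, updating is stable; see Paige [7]. For modifications of a Cholesky factor by terms $\pm yy^t$, Stewart [11] shows that relational stability extends to whole sequences. Column exchange by $bup()$ is covered by neither result, and Theorem 4.1 shows that it behaves differently.
- Björck [3] studies the seminormal equations, and the addition of a column without the orthogonal factor. Balabanov, Melnichenko and Mahoney [2] analyze factorizations of a fixed operator that never form that factor. These bounds concern the effect of conditioning on a single computation. The alternative in Theorem 4.1 does not depend on conditioning.
- The closest work is that of Powell [8], who exhibits severe error growth in long sequences of $LU$ updates. We know of no earlier classification, for any basis update, of the constraint matrices that admit exponential growth.

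## 5. FEASIBLE PIVOT SEQUENCES

The bases used in Section 4 need not be feasible for a common right hand side. We now fix $d$ and pivot only along edges of

$$\mathcal P=\{x\ge0:\ Ax=d\},$$

as happens when a problem is reoptimized for changing costs.

Assume that $\mathcal P$ is nonempty and bounded, and that its feasible bases are nondegenerate. It is then a simple polytope of dimension $n-m$. Assume also that $A$ is *generic*, meaning that its entries are algebraically independent over $\mathbb Q$. This holds for almost every $A$. At any basis, the numbers $\xi^j_i$, for $i$ basic and $j$ nonbasic, are then algebraically independent too.

**Low dimensions and simplices.** If $n-m\le2$, Section 4 gives growth $O(T)$. If $\mathcal P$ is a simplex, then $m-1$ columns are always basic. The remaining diagonal error obeys

$$e'=-(\det B'/\det B)^2e+O(1).$$

Hence $|e|/(\det B)^2$ increases by $O(1)$ per pivot, and the growth is again $O(T)$.

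**A walk around a two-dimensional face.** From now on errors are diagonal, and at the starting vertex we regard them as vectors $e\in\mathbb R^m$. Take a 2-face with $s$ sides, and let $\xi^j,\xi^k$ be its edge directions at that vertex. Write

$$[i,i']=\xi^j_i\xi^k_{i'}-\xi^k_i\xi^j_{i'},$$

and number the variables that define the sides cyclically.

At the vertex where sides $p-1$ and $p$ meet, the null vectors for $p-1$ and $p$ have entries $[i,p]/[p-1,p]$ and $[p-1,i]/[p-1,p]$, respectively. Let $c$ be the corresponding number $c_{p-1,p}$. To move along side $p$, we let $p-1$ enter and $p+1$ leave. Lemma 3.1 gives

$$c'\,[p,p+1]=-c\,[p-1,p],\qquad e'_p=e_p+2c\,\frac{[p-1,p+1]}{[p+1,p]}.$$

No other $e_i$ changes, except for variables that vanish on the whole face and never enter. One full turn therefore acts on $e$ as the matrix

$$R=I+wg^t,\qquad g_i=\xi^j_i\xi^k_i,\qquad w_p=\pm\frac{2\,[p-1,p+1]}{[p-1,p]\,[p,p+1]}. \tag{6}$$

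The formula for $w_p$ applies to the basic variables that define sides. These entries are nonzero by genericity, and the other entries of $w$ vanish. The turn multiplies $c=g^te$ by $(-1)^s$, so

$$g^tw=(-1)^s-1.$$

**Three faces at a vertex.** Suppose $\dim\mathcal P\ge3$ and $\mathcal P$ is not a simplex. A simple polytope whose 2-faces are all triangles has a complete graph, and is a simplex. So some 3-face of $\mathcal P$ contains a 2-face that is not a triangle. We work in this 3-face.

At a vertex to be chosen below, let $\xi^1,\xi^2,\xi^3$ be its edge directions. Let $F_k$ be its face $x_k=0$, and let $S_k$ be the set of basic variables that define sides of $F_k$. Write $R_k=I+w_kg_k^t$ for the matrix (6) of $F_k$, and put $\mu_{jk}=g_j^tw_k$. If $\{j,k,l\}=\{1,2,3\}$, then

$$\mu_{jk}=\sum_{i\in S_k}\xi^k_i\,\xi^l_i\,(w_k)_i. \tag{7}$$

The vector $w_k$ is a rational function of the numbers $\xi^j_i,\xi^l_i$ with $i\in S_k$. Hence (7) is a nonzero linear form in the $\xi^k_i$, and $\mu_{jk}\ne0$ by genericity.

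*Case I. Some 2-face has an even number of sides.* Take it as $F_1$. Then $\mu_{11}=0$, so $R_1^h=I+hw_1g_1^t$, and

$$\operatorname{tr}(R_1^hR_2)=m+\mu_{22}+h\,\mu_{12}\mu_{21}.$$

For large $h$ this exceeds $m$ in modulus. Thus $R_1^hR_2$ has an eigenvalue outside the unit circle.

*Case II. Every 2-face has an odd number of sides.* Choose $F_1$ with at least five sides. The adjacency graph of the faces surrounding $F_1$ is outerplanar, because adding $F_1$ as a common neighbor gives a planar graph. It therefore has a vertex of degree two. That is, some surrounding face $x_i=0$ is adjacent only to its two cyclic neighbors.

Among the remaining surrounding faces, choose two consecutive ones as $F_2$ and $F_3$. Start at the vertex $F_1\cap F_2\cap F_3$. Then $i\in S_1\setminus(S_2\cup S_3)$.

Now $\mu_{kk}=-2$, so $R_k^2=I$. The matrix $M=R_1R_2R_3$ has inverse $R_3R_2R_1$, and expanding both products gives

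$$\operatorname{tr}M-\operatorname{tr}M^{-1}=\mu_{12}\mu_{23}\mu_{31}-\mu_{13}\mu_{32}\mu_{21}.$$

Of these six factors, only $\mu_{31}$ and $\mu_{21}$ involve the index $i$. By (7), the coefficient of $\xi^1_i$ on the right is

$$(w_1)_i\,\big(\mu_{12}\mu_{23}\,\xi^2_i-\mu_{13}\mu_{32}\,\xi^3_i\big),$$

which is a nonzero rational function. Hence the two traces differ.

A real matrix with all its eigenvalues on the unit circle has the same trace as its inverse. So $M$ or $M^{-1}$ has an eigenvalue outside the circle. Both matrices come from closed walks, and we have proved:

**Theorem 5.1.** *Let $A$ be generic, and let $\mathcal P$ be nonempty, bounded and nondegenerate. If $\mathcal P$ is a simplex or has dimension at most two, first order amplification along its edges is $O(T)$. Otherwise there is a closed edge walk whose first order error map has spectral radius greater than one.*

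In particular, no bound greater than one on the condition numbers of the bases prevents exponential growth. Take $d=(1,1)^t$, three generic columns near $(1,0)^t$, and two near $(0,1)^t$. Then $\mathcal P$ has dimension three and six vertices, so it is not a simplex. Yet all its feasible bases are as close to orthogonal as we please.

## 6. RANDOM PIVOT SEQUENCES

The preceding walks were specially chosen, and they revisit bases. We now consider a model with neither feature. The initial and entering columns are independent standard Gaussian vectors in $\mathbb R^m$, with $m\ge2$. Each leaving position is uniform, and independent of everything else. Thus the model contains no ratio test.

We follow $\Delta$, regarded as a bilinear form on $\mathbb R^m$ whose values on the basic columns are the entries of $E$. Let $v$ be a unit normal to the staying columns. In an orthonormal frame ending with $v$, write

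$$\Delta=\begin{bmatrix}H&h\\h^t&\eta\end{bmatrix},\qquad a=g\begin{bmatrix}z\\1\end{bmatrix}.$$

The new form agrees with $\Delta$ on $v^\perp$, and vanishes between $a$ and $v^\perp$. By (2), it satisfies $a^t\Delta'a=-a^t\Delta a$. These conditions give

$$\Delta'=\begin{bmatrix}H&-Hz\\-z^tH&-\eta-2z^th\end{bmatrix}.$$

Condition on the past and on the leaving position, and normalize $\|\Delta\|_F=1$. Put $\alpha=\|H\|_F^2$ and $\beta=2\|h\|^2$, so that $\alpha+\beta+\eta^2=1$. Then

$$\|\Delta'\|_F^2=\alpha\Big(1+\frac{2\|Hz\|^2}{\alpha}\Big)+(1-\alpha)\,\frac{(\eta+2z^th)^2}{1-\alpha}, \tag{8}$$

where a term of weight zero is omitted. All logarithms in this section have base two.

**The lower bound.** For a unit vector $y$, the variable $z^ty$ is standard Cauchy. For such a variable $Z$ we use the classical integrals

$$\mathbb E\log(1+2Z^2)=2\log(1+\sqrt2)>2,\qquad \mathbb E\log(p+qZ)^2=\log(p^2+q^2).$$

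Diagonalizing $H$ shows that $\|Hz\|^2/\alpha$ is a convex combination of squares of standard Cauchy variables. Apply concavity of the logarithm to (8), and again to this combination. We get

$$\mathbb E\log\|\Delta'\|_F^2\ \ge\ 2\alpha+(1-\alpha)\log\Big(1+\frac{\beta}{1-\alpha}\Big)\ \ge\ 2\alpha+\beta,$$

because $\log(1+y)\ge y$ on $[0,1]$. Since $\|\Delta v\|^2=\beta/2+\eta^2$, this reads

$$\mathbb E\log\|\Delta'\|_F\ge1-\|\Delta v\|^2. \tag{9}$$

Next we average over the leaving position. Let $v_1,\dots,v_m$ be the possible normals, and put $Y=\frac1m\sum_rv_rv_r^t$. Then

$$\frac1m\sum_r\|\Delta v_r\|^2=\operatorname{tr}(\Delta^2Y)\le\|Y\|_F.$$

The right side depends only on the current basis, whose columns are independent Gaussian vectors at every step.

For $r\ne s$, the normals $v_r$ and $v_s$ lie in the plane orthogonal to the other $m-2$ columns. They are perpendicular to the projections on that plane of columns $s$ and $r$, whose directions are independent and uniform. Hence $\mathbb E(v_r^tv_s)^2=1/2$, and

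$$\mathbb E\|Y\|_F\le\big(\mathbb E\|Y\|_F^2\big)^{1/2}=\sqrt{\frac{m+1}{2m}}. \tag{10}$$

**The upper bound.** Given $g$, the expectation of (8) is

$$\alpha+\eta^2+2(\alpha+\beta)/g^2\ \le\ (g^2+2)/g^2.$$

For a standard normal $g$ we have $-\mathbb E\log g^2=1+\gamma_0/\ln2$, where $\gamma_0$ is Euler's constant. Jensen's inequality now gives

$$\mathbb E\log\|\Delta'\|_F\le\tfrac12\big(\log3+1+\gamma_0/\ln2\big)<1.71. \tag{11}$$

Summing (9), (10) and (11) over the pivots, we obtain:

**Theorem 6.1.** *In this Gaussian model, for every $m\ge2$, every symmetric $\Delta_0\ne0$, and every $T$, the first order error satisfies*

$$\Big(1-\sqrt{\frac{m+1}{2m}}\Big)\,T\ \le\ \mathbb E\log_2\frac{\|\Delta_T\|_F}{\|\Delta_0\|_F}\ \le\ 1.71\,T.$$

The coefficient on the left exceeds $0.13$, and tends to $1-1/\sqrt2\approx0.29$. Although a pivot changes only one column out of $m$, the rate of loss does not tend to zero as $m$ grows.

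## 7. A SIMPLEX RUN

We now return to the exact recurrence (1). Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere, and put $D=(I+\frac35J)^{-2}$. Thus $D$ is upper triangular, with

$$D_{ij}=q_{j-i},\qquad q_l=(l+1)(-3/5)^l.$$

We solve, starting at the slack basis, the problem

$$\min\{-\mathbf 1^tDx:\ Dx+s=\mathbf 1,\ x\ge0,\ s\ge0\}. \tag{12}$$

**The path.** Suppose that $x_1,\dots,x_k,s_{k+1},\dots,s_m$ are basic. The basis is $B=\operatorname{diag}(D_k,I)$, where $D_k$ is the leading block of $D$. Its basic solution is positive, and

$$\|B\|_2\le(5/2)^2,\qquad\|B^{-1}\|_2\le(8/5)^2.$$

So its condition number is at most $16$.

The first $k$ dual variables equal $-1$, and the others vanish. Nonbasic slacks have reduced cost $1$, while $x_{k+1+l}$ has reduced cost $-(q_0+\dots+q_l)$. These partial sums begin $1,\,-0.2,\,0.88$. The $q_l$ alternate in sign and decrease in modulus from $l=1$ on, so all later sums lie in $[-0.2,\,0.88]$.

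Dantzig's rule therefore selects $x_{k+1}$, and so does Bland's. The steepest edge rule does too: the edge vector of $x_{k+1}$ has squared length below $3.6$, and that of every other improving column exceeds $4.6$.

The entering column has coordinate $1$ on $s_{k+1}$. Its only other coordinates are $-6/5$ on $x_k$ and $-9/25$ on $x_{k-1}$, when those variables exist. Hence $s_{k+1}$ leaves, and the pattern continues for $m$ pivots.

**The error.** Start from $U=\operatorname{diag}((1+\varepsilon)^{-1/2},1,\dots,1)$, with $\varepsilon>0$. After $k\ge1$ pivots,

$$E_k=\operatorname{diag}(e_1,\dots,e_k,0,\dots,0),\qquad e_1=\varepsilon.$$

The matrix $G+E_k$ is block diagonal, with an identity slack block. So $U^{-1}u=(G+E_k)^{-1}B^ta$ has coordinate $1$ in the leaving position, and $U$ remains nonsingular.

Set $e_0=0$, and suppose that $|e_0|\le\dots\le|e_k|\le1/200$. The least eigenvalue of $G+E_k$ is then at least $(5/8)^4-1/200>0.147$. By (1),

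$$e_{k+1}=-1.44\,e_k-0.1296\,e_{k-1}+\rho,$$

where

$$0\le\rho\le\frac{1.44\,e_k^2+0.1296\,e_{k-1}^2}{0.147}\le0.06\,|e_k|.$$

Thus $|e_{k+1}|\ge\frac54|e_k|$. This continues until some $|e_k|$ exceeds $1/200$. That entry then remains in the error, because its column never leaves.

**Theorem 7.1.** *On (12), the Dantzig, Bland and steepest edge rules take the same $m$ nondegenerate pivots, through bases of condition number at most $16$. If $bup()$ is executed exactly along this path, from the perturbed factor above, then*

$$\|U^tU-B^tB\|_2\ \ge\ \min\{1/200,\ (5/4)^{k-1}\varepsilon\}$$

*after $k$ pivots, for $1\le k\le m$.*

For $\varepsilon=2^{-53}$ and $m\ge142$, the error reaches $1/200$ within 142 pivots.

## 8. REINVERSIONS

The policy in [10] is to monitor the diagonal blocks and to reinvert those that have become inaccurate. Theorem 7.1 shows that a well conditioned block, however large, can need this after $O(\log(1/\varepsilon))$ pivots.

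The cause is visible in Lemma 2.1. The procedure never computes $a^ta$, and instead infers it from the inaccurate factor. The same map results whenever the Cholesky factor of $B^tB$ is bordered by an $(m+1)$st column, the last diagonal entry is assigned its theoretical value zero, and an old column is deleted. Singular bordered Gram matrices also occur in dual active set methods for quadratic programming [1]. The same caution applies to such methods, although we make no claim about any particular code.

The remedy is to use $a^ta$, as the classical bordering formula does; see [3] and [4]. We only need to check that this fits the block organization. After $bup()$, perform these steps:

1. Compute $\delta=u^tu-a^ta$.
2. If $a$ is not angular, it is the last column of its block. Let $v$ be its diagonal entry in $V^k$, and $w^t$ the corresponding row of $W^k$. Replace them by $\hat v=\sqrt{v^2-\delta}$ and $(v/\hat v)w^t$. Then replace $S$ by the Cholesky factor of $S^tS-(\delta/\hat v^2)ww^t$, using a rank one modification [4].
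3. If $a$ is angular, it is the last column of $S$. Replace the last diagonal entry $v$ of $S$ by $\sqrt{v^2-\delta}$.

In either case, exactly $\delta$ is subtracted from the diagonal entry of $U^tU$ that belongs to $a$, and no other entry changes. By Lemma 2.1, the resulting error is a principal submatrix of $E$, bordered by zeros. The required square roots and factors exist if $\|E\|_2<\sigma_{\min}(B')^2$, where $B'$ is the new basis, because the target matrix is then positive definite.

For a column that is not angular, the additional cost is $O(dbmax^2)$ operations and $O(dbmax)$ communicated numbers. For an angular column, each block computes two squared norms and sends one number.

**Theorem 8.1.** *If $\|E\|_2<\sigma_{\min}(B')^2$, the corrected update is well defined and preserves the CBAF of $U$. It satisfies the processing and communication bounds of [10] up to constant factors. In exact arithmetic it gives $\|E'\|_2\le\|E\|_2$.*

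This theorem concerns inherited errors only. The rounding errors committed within each corrected update require a separate analysis, of the kind given in [11].
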